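# Completing lattice-free cuts under non-negativity: minimal inequalities with any right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m$ rows of a simplex tableau with non-negative integer basic variables and basic solution $f$. Fukasawa and Günlük (for $m=2$) and Basu, Conforti, Cornuéjols and Zambelli (for all $m$) characterized the minimal inequalities that cut off $f$ in the semi-infinite version of this model. They come from maximal convex sets whose interior contains $f$ and no non-negative integer point. In general these inequalities, together with the sign constraints, do not describe the convex hull.

We characterize all minimal inequalities with finite coefficients, whatever their right-hand side. The basic variables may range over the mixed-integer points $S\neq\emptyset$ of any rational polyhedron, and $f$ is arbitrary. Apart from the supporting inequalities of $conv(S)$, the minimal inequalities come from maximal $S$-free polyhedra for which $f$ is interior, lies on every facet, or violates every facet inequality. For rational data they describe the convex hull. For $S=\mathbb Z^m_+$ and a fractional rational $f\ge0$ with least common denominator $q$, the earlier cuts suffice for all rational columns if and only if the $m-1$ largest coordinates of $f$ sum to at most $1+1/q$. Minimal inequalities that rely on non-negativity have at most $2^m-1$ linear pieces, and for $m\ge3$ facets attain this bound with each sign of the right-hand side.

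**Keywords:** Mixed integer programming, minimal inequalities, $S$-free polyhedra, convex hull.

## 1 Introduction

Let $f\in\mathbb Q^m_+$ and let $R$ be a rational matrix with columns $r_1,\dots,r_n$. Two standard relaxations of $m$ tableau rows $x=f+Rs$ are

$$X=\{s\in\mathbb R^n_+ : f+Rs\in\mathbb Z^m\}\qquad\text{and}\qquad X^+=\{s\in\mathbb R^n_+ : f+Rs\in\mathbb Z^m_+\}.$$

Andersen et al. [1] and Borozan and Cornuéjols [8] related the inequalities for $X$ to maximal lattice-free convex sets. When $X\ne\emptyset$, all its valid inequalities $c^Ts\ge\gamma$ have $c\geq 0$. Only those with $\gamma>0$ matter, so lattice-free cuts describe $conv(X)$ completely; see also [10].

Fukasawa and Günlük [14] strengthened these cuts for $X^+$. For $m=2$ they proved that minimal valid functions correspond to maximal *non-negative lattice-point free* (NLPF) sets with $f$ in the interior. Dey and Wolsey [13] studied general polyhedral constraints on $x$. Basu et al. [6] proved the correspondence for all $m$ when $x$ ranges over a full-dimensional set $S$ consisting of the integer points of a rational polyhedron, and $f\in conv(S)\setminus\mathbb Z^m$. More general sets $S$ are treated by Morán and Dey [19], Averkov [2], Conforti et al. [9] and Cornuéjols et al. [11]. The inequalities in this line of work have right-hand side $1$. For $X^+$ this is a real restriction.

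**Example 1.1** Let $f=(2,\frac12)$, $r_1=(-1,\frac12)$, $r_2=(0,1)$ and $r_3=(0,-1)$. Every $s\in X^+$ has $s_1\in\{0,1,2\}$, and $s_1=2$ forces $s_2+s_3\ge\frac12$. Hence

$$-s_1+2s_2+2s_3\ \ge\ -1 \tag{1}$$

is valid. It is tight at the feasible points $(1,0,0)$, $(2,\frac12,0)$ and $(2,0,\frac12)$ and strict at $(0,\frac12,0)$, so it defines a facet. The point $(2,0,0)$ violates (1) and has $x\ge0$. Being twice a feasible point, it satisfies every valid inequality with right-hand side $1$.

Our main result, Theorem 2.5, removes the restriction on the right-hand side. It holds for every $f$ and every nonempty set $S$ of the form $P\cap(\mathbb Z^m\times\mathbb R^p)$ with $P$ a rational polyhedron. A full-dimensional maximal $S$-free polyhedron with at least two facets yields a minimal inequality exactly when the slacks of its facet inequalities at $f$ are all positive, all zero or all negative. Every nonlinear minimal inequality arises in this way. The positive case contains the characterizations in [14, 6]. For rational data, the other two cases complete the description of the convex hull (Theorem 2.7).

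For $S=\mathbb Z^m_+$ we also determine exactly which fractional rational points $f\geq0$ require the new inequalities (Theorem 3.2). We then find the largest number of linear pieces of a minimal inequality that relies on non-negativity (Lemma 4.1 and Theorem 4.3). Finally, we show that NLPF cuts from other bases cannot replace the new inequalities (Corollary 4.4).

Arbitrary right-hand sides have been considered before. The validity of our formulas is an instance of Balas' disjunctive principle [3]. Johnson [15], Kılınç-Karzan [16], and Kılınç-Karzan and Yang [17] relate inequalities for a fixed matrix to sublinear functions. Basu et al. [5] allow any right-hand side for lattice points in an affine subspace, where the nontrivial minimal inequalities reduce to ones with right-hand side $1$. Towle and Luedtke [22] derive inequalities from a given convex set that does not contain the basic solution. To our knowledge, none of these works identifies the minimal inequalities with non-positive right-hand side with maximal $S$-free sets.

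Section 2 proves the characterization and the convex hull description. Section 3 decides when the earlier cuts suffice, and Section 4 constructs facets with many pieces.

## 2 The semi-infinite extension with any right-hand side

In this section $d=m+p$, $P\subseteq\mathbb R^d$ is a rational polyhedron, $S=P\cap(\mathbb Z^m\times\mathbb R^p)$ is nonempty, and $f\in\mathbb R^d$. A convex set is *$S$-free* if its interior misses $S$. It is *maximal* if no $S$-free convex set strictly contains it. Thus NLPF means $\mathbb Z^m_+$-free.

### 2.1 Valid pairs

Let $\psi:\mathbb R^d\to\mathbb R$ and $\alpha\in\mathbb R$. The pair $(\psi,\alpha)$ is *valid* if

$$\sum_r\psi(r)s_r\ge\alpha$$

for every finitely supported $s:\mathbb R^d\to\mathbb R_+$ with $f+\sum_r rs_r\in S$. A pair $(\psi',\alpha')$ *dominates* $(\psi,\alpha)$ if $\psi'\le\psi$ and $\alpha'\ge\alpha$. A valid pair is *minimal* if no other valid pair dominates it. A *valid function* is a function $\psi$ for which $(\psi,1)$ is valid.

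The finite sublinear functions are the support functions $\sigma_G(r)=\max_{g\in G}g^Tr$ of nonempty compact convex sets $G$. Moreover, $\sigma_{G'}\le\sigma_G$ if and only if $G'\subseteq G$. By sublinearity, $(\sigma_G,\alpha)$ is valid if and only if

$$\sigma_G(x-f)\ge\alpha\quad\text{for all }x\in S. \tag{2}$$

The first step of the next proof is the usual value function construction; see [5, 6].

**Lemma 2.1** *Let $(r_j)_{j\in J}$ be a family of vectors whose conic hull is $\mathbb R^d$. Suppose that $\sum c_js_j\ge\gamma$ for all finitely supported $s\ge0$ with $f+\sum r_js_j\in S$. Then there is a minimal pair $(\psi,\alpha)$ with $\psi$ sublinear, $\psi(r_j)\le c_j$ for all $j$, and $\alpha\ge\gamma$. In particular, every valid pair is dominated by a minimal pair, and the function in a minimal pair is sublinear.*

**Proof.** Let $\phi(r)=\inf\{\sum c_js_j : \sum r_js_j=r,\ s\ge0\}$, so that $\phi<+\infty$. Fix $z\in S$ and $s'\ge0$ with $\sum r_js'_j=z-f-r$. Then $\phi(r)\ge\gamma-\sum c_js'_j$. Hence $\phi$ is finite and sublinear, say $\phi=\sigma_{G_0}$. We have $\phi(r_j)\le c_j$ and $\alpha:=\inf_{x\in S}\phi(x-f)\ge\gamma$.

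By compactness, the nonempty compact convex subsets of $G_0$ satisfying (2) are closed under intersections of chains. Zorn's lemma gives an inclusion-minimal one, $G$.

Suppose that a valid pair $(\psi',\alpha')$ dominates $(\sigma_G,\alpha)$. Apply the first paragraph to all vectors $r\in\mathbb R^d$ with coefficients $\psi'(r)$. This gives a valid pair $(\sigma_{G'},\alpha')$ with $\sigma_{G'}\le\psi'\le\sigma_G\le\phi$. The definition of $\alpha$ forces $\alpha'=\alpha$, and the choice of $G$ then forces $G'=G$. So $(\sigma_G,\alpha)$ is minimal. ∎

### 2.2 Reduction to finitely many fibers

Fix a minimal pair $(\psi,\alpha)$ with $\psi=\sigma_G$. Let $C$ be the recession cone of $P$. Let $L$ be the span of the rational vectors orthogonal to every point of $G$, and let $\pi$ be the orthogonal projection onto $L^\perp$. Then $\pi$ is rational and $\psi\circ\pi=\psi$.

The following lemma is a version for functions of the lineality argument for $S$-free sets in [6]. Working with $\psi$ instead of its level set makes the sign of $\alpha$ irrelevant.

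**Lemma 2.2** *If $r\in C$ and $\psi(r)\le0$, then $r\in L$.*

**Proof.** Let $W$ be the smallest rational subspace containing $r$, and let $C'$ be the face of $C$ with $r$ in its relative interior. The span of $C'$ is rational, so it contains $W$.

Take $z\in S$ and $w\in W$. By Kronecker's theorem, $\{tr:t\ge T\}+(W\cap\mathbb Z^d)$ is dense in $W$ for every $T$. So there are $t_l\to\infty$ and $v_l\in W\cap\mathbb Z^d$ with $v_l-t_lr\to w$. Since $v_l/t_l\to r$ within the span of $C'$, we have $v_l\in C'$ for large $l$. For such $l$ we have $z+v_l\in S$, and therefore

$$\alpha\le\psi(z+v_l-f)\le\psi(z-f+w)+t_l\psi(r)+\psi(v_l-t_lr-w).$$

The middle term on the right is non-positive and the last tends to $0$. Thus $\psi(z-f+w)\ge\alpha$ for all $z\in S$ and $w\in W$.

Let $\psi'(y)=\inf_{w\in W}\psi(y+w)$. This is finite, since $\psi(y+w)\ge\alpha-\psi(z-f-y)$. It is also sublinear, satisfies (2), and is at most $\psi$. Minimality gives $\psi'=\psi$. Hence $\psi$ vanishes on $W$, and $W\subseteq L$. ∎

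For $x\in S$ put $\delta(x)=\psi(x-f)-\alpha\ge0$. A *fiber* is a nonempty polyhedron obtained from $P$ by fixing the first $m$ coordinates at integer values. A subset of $G$ is *$\epsilon$-dense* if every point of $G$ is within distance $\epsilon$ of it.

**Lemma 2.3** *There are constants $M,\eta>0$ and fibers $F_1,\dots,F_N$, with $N\ge1$, such that the following hold.*

*(i) If $G'\subseteq G$ is compact, convex and $\epsilon$-dense, then for all $x\in S$,*
$$\sigma_{G'}(x-f)\ge\alpha+\delta(x)-\epsilon M(\delta(x)+1).$$

*(ii) The infimum of $\delta$ on each $F_t$ is $0$, and every $x\in S$ with $\delta(x)<\eta$ belongs to some $F_t+L$.*

**Proof.** (i) By Lemma 2.2, $\psi$ is positive at every nonzero point of the polyhedral cone $\pi(C)$. So $\psi(u)\ge\kappa\|u\|$ on this cone for some $\kappa>0$. The set $\pi(P-f)$ is the sum of a polytope and $\pi(C)$. By subadditivity, $\psi(x-f)\ge\kappa\|\pi(x-f)\|-K$ on $P$ for some constant $K$. Hence there is $M>0$ with

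$$\|\pi(x-f)\|\le M(\delta(x)+1)\quad\text{for all }x\in S. \tag{3}$$

Since $G\subseteq L^\perp$, we have $\sigma_{G'}(x-f)\ge\psi(x-f)-\epsilon\|\pi(x-f)\|$, and (i) follows.

(ii) By (3), the points of $S$ with $\delta\le1$ lie in $P'=\{x\in P:\|\pi x\|_\infty\le K'\}$ for some integer $K'$. This rational polyhedron is the sum of a polytope and a cone generated by integer vectors in $L$. Write $x\in S\cap P'$ accordingly, and subtract the integer parts of the multipliers of these generators. The resulting point $x'$ lies in $S$ and in a fixed bounded set, and $x-x'\in L$. In particular $\delta(x')=\delta(x)$.

The bounded set meets finitely many fibers. Keep those on which $\inf\delta=0$, and choose $\eta\in(0,1)$ below the infima on the others. At least one fiber is kept, because minimality implies $\inf_S\delta=0$. ∎

### 2.3 $S$-free sets and minimal pairs

Suppose that $\psi(r)=\max_{1\le i\le k}a_i^Tr$. We call $z\in S$ a *private point* of the piece $a_i$ if

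$$a_i^T(z-f)=\alpha\qquad\text{and}\qquad a_j^T(z-f)<\alpha\ \text{ for all }j\ne i.$$

**Lemma 2.4** *A valid pair $(\psi,\alpha)$ is minimal if and only if $\psi$ is a maximum of finitely many linear pieces, each of which has a private point. The number of these pieces is at most $2^m$.*

**Proof.** Suppose first that each $a_i$ has a private point $z_i$, and let $G=conv\{a_1,\dots,a_k\}$. Let $(\sigma_{G'},\alpha')$ be a minimal pair dominating $(\psi,\alpha)$. Then $G'\subseteq G$ and $\alpha\le\alpha'\le\sigma_{G'}(z_i-f)\le\alpha$. The only $g\in G$ with $g^T(z_i-f)=\alpha$ is $a_i$, so $a_i\in G'$. Hence $G'=G$ and $\alpha'=\alpha$.

Conversely, let $(\sigma_G,\alpha)$ be minimal, and use the notation of Lemma 2.3. Define

$$A_t=\{g\in G: g^T(x-f)\ge\alpha\text{ for all }x\in F_t\}.$$

As $G$ is compact, the minimax theorem [20, Corollary 37.3.2] gives

$$\max_{g\in G}\inf_{x\in F_t}g^T(x-f)=\inf_{x\in F_t}\psi(x-f)=\alpha.$$

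So $A_t\ne\emptyset$. Fix $\epsilon>0$ with $\epsilon M\le\eta/(1+\eta)$. We claim:

$(*)$ *An $\epsilon$-dense compact convex set $G'\subseteq G$ that meets every $A_t$ equals $G$.*

Indeed, $G'$ satisfies (2) at points with $\delta(x)\ge\eta$ by Lemma 2.3(i). It satisfies (2) at all other points by Lemma 2.3(ii). Minimality then gives $(*)$.

Apply $(*)$ to the convex hull of a finite $\epsilon$-dense set and one point of each $A_t$. This shows that $G$ is a polytope. Let $a_1,\dots,a_k$ be its vertices. The function $\delta$ is now polyhedral, so it attains the value $0$ on every $F_t$. This provides a private point when $k=1$.

Let $k\ge2$. By symmetry it is enough to consider $a_1$. The convex set $G\setminus\{a_1\}$ contains a finite $\epsilon$-dense set. By $(*)$ it cannot also meet every $A_t$, so $A_t=\{a_1\}$ for some $t$. Consider the linear program

$$\min\{\tau:\ x\in F_t,\ \ a_1^T(x-f)\le\alpha,\ \ a_j^T(x-f)-\alpha\le\tau\ \ (j\ge2)\}.$$

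It is feasible because $\delta$ vanishes somewhere on $F_t$. Suppose its value is non-negative. Then duality gives $\lambda\ge0$ with $\sum_{j\ge2}\lambda_j=1$ and

$$\sum_{j=1}^k\lambda_j\big(a_j^T(x-f)-\alpha\big)\ge0\quad\text{for all }x\in F_t.$$

The point $\sum_j\lambda_ja_j/\sum_j\lambda_j$ then lies in $A_t$ and differs from the vertex $a_1$, a contradiction. So some feasible solution $(x,\tau)$ has $\tau<0$. Validity forces $a_1^T(x-f)=\alpha$, and $x$ is a private point of $a_1$.

The bound on $k$ follows from the parity argument of Bell [7]. The midpoint $x$ of private points of two different pieces satisfies $\psi(x-f)<\alpha$, so it is not in $S$. Hence the integer coordinates of $z_1,\dots,z_k$ lie in distinct classes modulo $2$. ∎

**Theorem 2.5** *Let $S=P\cap(\mathbb Z^m\times\mathbb R^p)\neq\emptyset$ with $P$ a rational polyhedron, and let $f\in\mathbb R^{m+p}$. The minimal pairs with $\psi$ linear are those with $\psi(r)=a^Tr$ and $\alpha=\min_{x\in S}a^T(x-f)$, whenever this minimum exists.*

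*Up to positive scaling, the other minimal pairs are exactly the following. Take a full-dimensional maximal $S$-free set with an irredundant description*

$$B=\{x: c_i^Tx\le b_i,\ i=1,\dots,k\},\qquad k\ge2,$$

*whose slacks $\rho_i=b_i-c_i^Tf$ all have the same sign.*

*(i) If all $\rho_i>0$, take $\psi(r)=\max_i c_i^Tr/\rho_i$ and $\alpha=1$.*

*(ii) If all $\rho_i=0$, take $\psi(r)=\max_i\lambda_ic_i^Tr$ with any $\lambda_1,\dots,\lambda_k>0$, and $\alpha=0$.*

*(iii) If all $\rho_i<0$, take $\psi(r)=\max_i c_i^Tr/|\rho_i|$ and $\alpha=-1$.*

*In each case $B=\{x:\psi(x-f)\le\alpha\}$ and $k\le2^m$.*

**Proof.** The linear case is Lemma 2.4 with $k=1$.

Let $(\psi,\alpha)$ be minimal, with pieces $a_1,\dots,a_k$, $k\ge2$, and private points $z_i$. Put

$$B=\{x:a_i^T(x-f)\le\alpha,\ i=1,\dots,k\}. \tag{4}$$

The midpoint of $z_1$ and $z_2$ satisfies all these inequalities strictly. So $B$ is full-dimensional with interior $\{x:\psi(x-f)<\alpha\}$, and it is $S$-free. Only the $i$th inequality is tight at $z_i$, so (4) is irredundant.

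Suppose that $y$ violates the $i$th inequality. Then $z_i+\epsilon(z_i-y)\in int(B)$ for small $\epsilon>0$, so $z_i$ is interior to $conv(B\cup\{y\})$. Hence $B$ is maximal. Every slack of (4) at $f$ equals $\alpha$. An irredundant description is unique up to positive scaling of its rows, so the pair has one of the forms (i)–(iii).

Conversely, let $(\psi,\alpha)$ come from $B$ as in (i)–(iii). Its pieces $a_i$ give an irredundant description (4) of $B$, and the pair is valid because $B$ is $S$-free. Choose a minimal pair $(\psi',\alpha')$ dominating it, and let $B'=\{x:\psi'(x-f)\le\alpha'\}\supseteq B$.

On $int(B)$ we have $\psi'(x-f)<\alpha'$. By convexity, $int(B')=\{x:\psi'(x-f)<\alpha'\}$. So $B'$ is $S$-free, and maximality gives $B'=B$. As $k\ge2$, the function $\psi'$ is not linear. By the first part of the proof, each facet of $B$ has a point of $S$ in its relative interior. These are private points of the $a_i$, so $(\psi,\alpha)$ is minimal by Lemma 2.4. ∎

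**Remark 2.6** Case (i) contains the characterizations in [14, 6]. To see this, let $f\in conv(S)$ and let $\psi$ be pointwise minimal among valid functions. By Lemma 2.1, $(\psi,\alpha)$ is a minimal pair for some $\alpha\ge1$. The function $\psi=\sigma_G$ is not linear, since $f\in conv(S)$. If $\alpha>1$, apply Lemma 2.3(i) to a proper $\epsilon$-dense compact convex subset of $G$, with $\epsilon M\le\min\{1,\alpha-1\}$. This gives a smaller valid function, so in fact $\alpha=1$. Conversely, a minimal pair $(\psi,1)$ clearly gives a minimal valid function.

The model in [14] has rational $f$ and rational rays. There the construction of $\phi$ in Lemma 2.1 works over $\mathbb Q^m$. It gives a Lipschitz function, which extends uniquely to a sublinear function on $\mathbb R^m$. The minimal pairs of that model are therefore the restrictions of ours.

**Example 1.1 (continued)** The wedge $B=\{x:-x_2\le-1,\ x_1+x_2\le2\}$ is NLPF. It is maximal because $(0,1)$ and $(0,2)$ lie in the relative interiors of its two facets. Both slacks at $f=(2,\frac12)$ equal $-\frac12$. Case (iii) gives $\psi(u,v)=2\max\{-v,\,u+v\}$ and $\alpha=-1$, which yields (1).

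### 2.4 The convex hull for finitely many columns

We use Meyer's theorem [18]: the mixed-integer points of a rational polyhedron have a polyhedral convex hull. Related results on passing from a fixed matrix to a finite function appear in [11, 17].

**Theorem 2.7** *Let $f$ and $R$ be rational, and let $X(S)=\{s\in\mathbb R^n_+:f+Rs\in S\}$. Then*

$$conv(X(S))=\Big\{s\in\mathbb R^n_+:\ \sum_j\psi(r_j)s_j\ge\alpha\ \text{ for all pairs in Theorem 2.5}\Big\}.$$

*If $X(S)\ne\emptyset$, then for each valid inequality $c^Ts\ge\gamma$ one of these pairs, suitably scaled, satisfies $\psi(r_j)\le c_j$ for all $j$ and $\alpha\ge\gamma$.*

**Proof.** Append the columns $\pm e_1,\dots,\pm e_d$, with variables $t\ge0$. The convex hull $\tilde Q$ of the enlarged set is a nonempty polyhedron. Its face $\mathbf 1^Tt=0$ is $conv(X(S))\times\{0\}$.

Let $X(S)\ne\emptyset$ and let $c^Ts\ge\gamma$ be valid. Dualize the last constraint of $\min\{c^Ts:(s,t)\in\tilde Q,\ \mathbf 1^Tt\le0\}$. This gives $K\ge0$ such that $c^Ts+K\mathbf 1^Tt\ge\gamma$ on $\tilde Q$. If $X(S)=\emptyset$, then $\mathbf 1^Tt$ has a positive minimum on $\tilde Q$, and the same conclusion holds with $c=0$ and $\gamma=1$.

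In both cases Lemma 2.1 gives a minimal pair with $\psi(r_j)\le c_j$ and $\alpha\ge\gamma$. Since $conv(X(S))$ is closed, the description follows. ∎

## 3 Special case: $S=\mathbb Z^m_+$

Let $f\in\mathbb Q^m_+\setminus\mathbb Z^m$, and let $q$ be the least positive integer with $qf\in\mathbb Z^m$. Write

$$\mu(f)=\sum_{i=1}^mf_i-\min_if_i$$

for the sum of the $m-1$ largest coordinates. The cuts of [14, 6] and the sign constraints define the set

$$Q^+=\Big\{s\ge0:\ f+Rs\ge0,\ \ \sum_j\psi(r_j)s_j\ge1\text{ for every valid function }\psi\Big\}.$$

We determine the points $f$ for which $Q^+$ always equals $conv(X^+)$. The arithmetic is contained in the next lemma.

**Lemma 3.1** *Assume that $\mu(f)\le1+1/q$. Let $Z\subseteq\mathbb Z^m_+$ be contained in no coordinate hyperplane. Then there are $z_1,\dots,z_k\in Z$ and $\lambda\ge0$ such that*

$$\sum_l\lambda_l>1\qquad\text{and}\qquad f+\sum_l\lambda_l(z_l-f)\in\mathbb Z^m_+.$$

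**Proof.** Choose an inclusion-minimal set $\{z_1,\dots,z_k\}\subseteq Z$ whose supports cover all coordinates. Each $z_l$ is positive in some coordinate where the others vanish, so $k\le m$.

*Case 1: $k\le m-1$.* Partition the coordinates into nonempty sets $I_l\subseteq supp(z_l)$, and let $\lambda_l=\max_{i\in I_l}qf_i$. These integers sum to at most $q\mu(f)\le q+1$. Increase $\lambda_1$ until the sum is $q+1$. Then

$$f+\sum_l\lambda_l(z_l-f)=\sum_l\lambda_lz_l-qf$$

is integral. For $i\in I_l$, its $i$th coordinate is at least $\lambda_l-qf_i\ge0$.

*Case 2: $k=m$.* After reordering, $z_l=h_le_l$ with $h_l\geq1$. Let $\theta=\sum_lf_l/h_l>0$, and observe that

$$\sum_l\frac{f_l}{h_l}(z_l-f)=(1-\theta)f.$$

If $\theta>1$, take $\lambda_l=f_l/(h_l(\theta-1))$. These multipliers sum to $\theta/(\theta-1)>1$ and produce the point $0$.

If $\theta\le1$, choose a positive integer $K$ with $K(1-\theta)f$ integral. Take $\lambda_l=Kf_l/h_l$ and add $1$ to $\lambda_1$. These multipliers sum to $1+K\theta>1$ and produce $z_1+K(1-\theta)f\in\mathbb Z^m_+$. ∎

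**Theorem 3.2** *Let $f\in\mathbb Q^m_+\setminus\mathbb Z^m$ have least common denominator $q$. Then $Q^+=conv(X^+)$ for every rational matrix $R$ if and only if $\mu(f)\le1+1/q$.*

**Proof.** Suppose that $\mu(f)\le1+1/q$. We may append the columns $\pm e_i$, because setting their variables to zero recovers both original sets. Now $X^+\ne\emptyset$, and some $v>0$ has $Rv>0$. Every rational $v\ge0$ with $Rv\ge0$ is a recession direction of $conv(X^+)$, so this polyhedron is full-dimensional. It suffices to show that each of its facet inequalities $c^Ts\ge\gamma$ holds on $Q^+$.

*Case 1: $\gamma>0$.* Theorem 2.7 gives a valid pair with $\psi(r_j)\le c_j$ and $\alpha\ge\gamma$. Then $\psi/\alpha$ is a valid function, and its cut implies the inequality.

*Case 2: $\gamma=0$.* Add $\epsilon$ times the valid inequality $\sum_j\|r_j\|s_j\ge dist(f,\mathbb Z^m_+)$, whose right-hand side is positive. The argument of Case 1 applies to the sum. Now let $\epsilon\to0$.

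*Case 3: $\gamma<0$.* Let $Z=\{f+Rs:s\in X^+,\ c^Ts=\gamma\}$. Suppose that $Z$ lies in no coordinate hyperplane. Take $z_l$ and $\lambda$ from Lemma 3.1, and write $z_l=f+Rs^l$ with $s^l\in X^+$ and $c^Ts^l=\gamma$. Then $s=\sum_l\lambda_ls^l$ belongs to $X^+$, but $c^Ts=\gamma\sum_l\lambda_l<\gamma$. This is impossible. So some $x_i$ vanishes on the facet, and the inequality is a positive multiple of $x_i\ge0$.

For the converse, suppose that $\mu(f)>1+1/q$, so that $m\ge2$. Assume that $f_m$ is a smallest coordinate. Put $n_i=qf_i$ and $D=\sum_{j<m}n_j-q\ge2$. There is $h\in\{1,2\}^{m-1}$ such that

$$D\ \text{ does not divide }\ \sum_{j<m}h_jn_j-n_m. \tag{5}$$

Otherwise, taking differences shows that $D$ divides every $n_j$ with $j<m$. It then divides $n_m$ and $q$ as well, contrary to the choice of $q$.

Use the $m-1$ columns $r_j=e_j+h_je_m-f$. Let $s\in X^+$, $x=f+Rs$ and $t=\sum_js_j$. Then

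$$x_j=s_j-(t-1)f_j\ \ (j<m),\qquad x_m=\sum_{j<m}h_js_j-(t-1)f_m,$$

and so $\sum_{j<m}x_j=1-(t-1)D/q$. If $t>1$, this non-negative integer must be $0$. Then $t-1=q/D$ and $s_j=n_j/D$, and $x_m$ is fractional by (5). Therefore $\sum_js_j\le1$ is valid for $X^+$.

Each unit vector belongs to $X^+$. Their average $\bar s$ thus satisfies all cuts, and $f+R\bar s>0$. For small $\epsilon>0$, the point $(1+\epsilon)\bar s$ lies in $Q^+$ and violates $\sum_js_j\le1$. ∎

For example, with two rows the earlier cuts suffice for every fractional rational $f\in[0,1]^2$. For $f=(\frac12,\dots,\frac12)$ they suffice exactly when $m\le4$.

## 4 Facets that require many pieces

We keep $S=\mathbb Z^m_+$. The first lemma uses the halving argument of [14, Lemma 3.12], which works in any dimension.

**Lemma 4.1** *If a minimal pair $(\psi,\alpha)$ has $2^m$ pieces, then it is also valid for $S=\mathbb Z^m$, and $\psi\ge0$ and $\alpha>0$.*

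**Proof.** The private points represent all classes modulo $2$. Suppose that the set $B$ in (4) has an interior integer point $w$. Choose $w$ to minimize $\max_i(-w_i)$, which is a positive integer. The midpoint of $w$ and the private point in its class is an interior integer point with a smaller value, a contradiction.

Hence $\psi(x-f)\ge\alpha$ on $\mathbb Z^m$. Taking $x=Kv$ with $v\in\mathbb Z^m$ and $K\to\infty$ gives $\psi(v)\ge0$, so $\psi\ge0$ everywhere. At an interior point $x$ of $B$ we get $\alpha>\psi(x-f)\ge0$. ∎

Thus a minimal pair has at most $2^m-1$ pieces if it relies on non-negativity or has $\alpha\le0$. We now construct pairs that meet this bound.

**Lemma 4.2** *Let $\alpha\in\{1,0,-1\}$ and $m\ge2$, with $m\ge3$ if $\alpha=0$. There are $f\in\mathbb Q^m_+\setminus\mathbb Z^m$ and a minimal pair $(\sigma_G,\alpha)$ with the following properties.*

*(i) $G$ is a rational $m$-dimensional polytope with $2^m-1$ vertices, and all its two-dimensional faces are triangles.*

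*(ii) The equation $\sigma_G(x-f)=\alpha$ has exactly $2^m-1$ solutions in $\mathbb Z^m_+$. They are private points, one for each vertex, and they affinely span $\mathbb R^m$.*

*(iii) $\sigma_G$ takes a negative value.*

**Proof.** For $m=2$ take $B=\{x:x_1\le1,\ x_1+8x_2\ge8,\ 5x_1+6x_2\le12\}$. Its non-negative integer points are $(1,1)$, $(0,1)$ and $(0,2)$, one in the relative interior of each facet. All slacks are positive at $f=(\frac12,1)$ and negative at $f=(2,\frac12)$. Theorem 2.5 gives the two required pairs, and both functions are negative at $(-2,1)$.

Now let $m\ge3$ and $\ell=m-1$.

*Step 1: a cone with $2^m-1$ facets.* Write $x=(y,h)\in\mathbb R^\ell\times\mathbb R$, and let $f=(\frac12\mathbf 1,\frac43)$. The quantities $u=y-\frac12\mathbf 1$ and $\tau=4-3h$ are linear in $x-f$. Let $U$ be the unimodular map

$$Uy=(y_1,\ y_1+y_2,\ \dots,\ y_1+y_\ell).$$

For $v\in\{0,1\}^\ell\setminus\{0\}$, let $b_v$ have entry $\ell$ where $v_i=1$ and entry $-1$ elsewhere. For a positive integer $T$ put

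$$y^v=U^{-1}(T\mathbf 1+v),\qquad\beta_v=b_v^TU(y^v-\tfrac12\mathbf 1).$$

Since $b_v^T\mathbf 1\ge1$, we can fix $T$ so that $\beta_v>4\|b_v\|_1$ for all $v$. Let $\epsilon=1/(2T+2)$. Define a cone $B$ with apex $f$ by

$$\epsilon\theta_1u_1+\sum_{i\ge2}\theta_iu_i\le\frac{\epsilon+\ell-1}{2}\,\tau\qquad(\theta\in\{-1,1\}^\ell), \tag{6}$$

$$b_v^TUu\le\frac{\beta_v}{4}\,\tau\qquad(v\in\{0,1\}^\ell\setminus\{0\}). \tag{7}$$

Let $Z$ consist of the $2^\ell$ points $(y,1)$ with $y\in\{0,1\}^\ell$ and the $2^\ell-1$ points $(y^v,0)$.

At a point $(y,1)\in Z$ we have $\tau=1$. Inequality (6) is tight for $\theta=2u$ and strict for every other $\theta$. All of (7) is strict there, because $\|Uu\|_\infty\le1$.

At $(y^v,0)$ we have $\tau=4$, $|u_1|\le T+\frac12$, and $|u_i|\le\frac32$ for $i\ge2$. The left side of (6) is therefore less than $\frac12+\frac32(\ell-1)\le2(\ell-1)$, so all of (6) is strict. Inequality (7) with index $v'$ reads $b_{v'}^T(v-v')\le0$. It is tight for $v'=v$ and strict otherwise.

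So $Z\subseteq B$, and each inequality has its own point of $Z$ at which it alone is tight.

*Step 2: placing the cone in the orthant.* For an integer $K$ let

$$\xi(x)=\mathbf 1^T(Uy-T\mathbf 1)-1+Kh.$$

On $B$, (6) gives $\tau\ge0$ and bounds $\|u\|$ by a constant times $\tau$. For $h\le-1$ we have $\tau\le7|h|$. So for large $K$ we have $\xi<0$ on $B\cap\{h\le-1\}$, and $\xi\ge0$ on $Z\cup\{f\}$. Then $B\cap\{\xi\ge0\}$ is bounded, and its integer points have $h\in\{0,1\}$.

We check that these integer points all lie in $Z$. If $h=1$, then (6) and $|u_i|\ge\frac12$ force $y\in\{0,1\}^\ell$. If $h=0$, the integer vector $w=Uy-T\mathbf 1$ has a positive entry. Let $v$ be the indicator vector of its positive entries. Every term of $b_v^T(w-v)$ is non-negative, whereas (7) says that the sum is non-positive. So $w=v$.

The coefficient of $y_2$ in $\xi$ is $1$. Replace the coordinate $y_2$ by $\xi$, and add large integers to the other coordinates. This affine unimodular change of variables moves $B\cap\{\xi\ge0\}$ into $\mathbb R^m_+$. In the new coordinates, $B\cap\mathbb R^m_+$ is bounded and contains $f$, and $B\cap\mathbb Z^m_+=Z$.

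Write $B=\{x:a_i^T(x-f)\le0\}$ and $\psi(r)=\max_ia_i^Tr$. The points $z_i$ of $Z$ are private points for the valid pair $(\psi,0)$, and they affinely span $\mathbb R^m$. Also, $\psi$ is negative at $\frac12(z_1+z_2)-f$.

*Step 3: perturbation.* As $B\cap\mathbb R^m_+$ is bounded, $\psi$ is positive on $\mathbb R^m_+\setminus\{0\}$. Moreover $\psi(x-f)>0$ on $\mathbb Z^m_+\setminus Z$. Hence there is $\kappa>0$ with

$$\psi(x-f)\ge\kappa(1+\|x-f\|)\quad\text{for all }x\in\mathbb Z^m_+\setminus Z.$$

Choose a rational $\alpha'$ close to $0$ with the sign of $\alpha$. Replace each $a_i$ by a nearby rational point of the hyperplane $H_i=\{a:a^T(z_i-f)=\alpha'\}$. If the changes are small, the new pair is valid with right-hand side $\alpha'$ and satisfies (ii) and (iii). It is minimal by Lemma 2.4.

The vectors $z_i-f$ are pairwise linearly independent, so the $H_i$ are distinct. Any $m+1$ distinct hyperplanes contain affinely independent representatives. To find them, pick the first representative outside the last hyperplane, and each later one outside the affine hull of its predecessors. Affine dependence of $m+1$ of the new pieces is thus a nontrivial polynomial condition, and we can avoid all these conditions at once.

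The convex hull $G$ of the new pieces is then a simplicial $m$-polytope. Each piece is a vertex because it has a private point. Since $m\ge3$, all two-dimensional faces are triangles. Scaling $\alpha'$ to $\alpha$ finishes the proof. ∎

The next proof uses the classical argument that a polytope with triangular two-dimensional faces is indecomposable; see Shephard [21].

**Theorem 4.3** *Let $\alpha\in\{1,0,-1\}$ and $m\ge2$, with $m\ge3$ if $\alpha=0$. There are $f\in\mathbb Q^m_+\setminus\mathbb Z^m$ and a rational $R$ such that $conv(X^+)$ is full-dimensional and has a facet $c^Ts\ge\alpha$ with the following properties.*

*(i) Exactly one minimal pair $(\psi',\alpha')$ satisfies $\psi'(r_j)\le c_j$ for all $j$ and $\alpha'\ge\alpha$. It has $2^m-1$ pieces.*

*(ii) Some $c_j$ is negative, so the inequality is not valid for $X$.*

*(iii) The inequality becomes invalid if any one constraint $s_j\ge0$ is dropped from $X^+$.*

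**Proof.** Take $f$ and $\psi=\sigma_G$ from Lemma 4.2, with vertices $a_i$ and private points $z_i$. Let $r_1,\dots,r_n$ be rational outer normals of the facets of $G$. Their conic hull is $\mathbb R^m$. Put $c_j=\psi(r_j)$ and $J_i=\{j:a_i^Tr_j=c_j\}$.

The vectors $r_j$ with $j\in J_i$ generate the normal cone of $G$ at $a_i$, and $z_i-f$ is interior to this cone. Hence there is $s^i\ge0$ with support exactly $J_i$ and $Rs^i=z_i-f$. This point lies in $X^+$ and satisfies $c^Ts^i=\alpha$.

Suppose that an equation $\bar c^Ts=\bar\gamma$ holds at all points of $X^+$ with $c^Ts=\alpha$. We may perturb $s^i$ along any kernel vector of $R$ supported on $J_i$. So there is $g_i\in\mathbb R^m$ with

$$\bar c_j=g_i^Tr_j\ \ (j\in J_i),\qquad g_i^T(z_i-f)=\bar\gamma.$$

If $a_ia_l$ is an edge of $G$, the $r_j$ with $j\in J_i\cap J_l$ span $(a_i-a_l)^\perp$. Therefore $g_i-g_l=\lambda_{il}(a_i-a_l)$ for some scalar $\lambda_{il}$. Summing around a triangular face shows that its three scalars agree.

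Any two edges of a polytope are joined by a chain of edges in which consecutive ones share a two-dimensional face. So all the scalars equal one number $\lambda$, and $g_i=\lambda a_i+w$ for a fixed vector $w$. Then $w^T(z_i-f)=\bar\gamma-\lambda\alpha$ for all $i$. The $z_i$ affinely span $\mathbb R^m$, so $w=0$ and $(\bar c,\bar\gamma)=\lambda(c,\alpha)$.

The tight points thus span a hyperplane. Every other point of $\mathbb Z^m_+$ equals $f+Rs$ for some $s\geq0$, and there $c^Ts>\alpha$. Hence $conv(X^+)$ is full-dimensional and the inequality defines a facet.

(i) Each $r\in\mathbb R^m$ can be written as $\sum_{j\in J_i}s_jr_j$ with $s\ge0$, for some $i$. A pair as in the statement therefore satisfies $\psi'(r)\le\sum_jc_js_j=\psi(r)$. By minimality it equals $(\psi,\alpha)$.

(ii) Apply the same representation to a vector $r$ with $\psi(r)<0$.

(iii) Suppose that the inequality remains valid with $s_j$ free. Add the column $-r_j$ with coefficient $-c_j$, and apply Lemma 2.1. By (i), the resulting pair is $(\psi,\alpha)$, so $\psi(r_j)+\psi(-r_j)\le0$. This contradicts the full dimension of $G$. ∎

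One might hope to recover the new facets by changing the basis. Each basis of the system $x-Rs=f$ expresses $x$ in terms of its own non-basic variables, and so has its own NLPF cuts. Disjunctive cuts need not arise from any basis [4, 12], and the same happens here.

**Corollary 4.4** *For every $m\ge2$ there is a rational instance in which the sign constraints and the NLPF cuts from all bases, feasible or not, fail to describe $conv(X^+)$.*

**Proof.** Take the instance of Theorem 4.3 with $\alpha=-1$, and a point $s^0$ in the relative interior of the facet. Let $Q_j$ be the convex hull of the set obtained from $X^+$ by dropping $s_j\ge0$. An inequality supporting $Q_j$ at $s^0$ would be a positive multiple of the facet inequality, which (iii) excludes. So $s^0$ is interior to every $Q_j$, and $\bar s=(1+\epsilon)s^0$ lies in all of them for small $\epsilon>0$.

The point $\bar s$ satisfies the sign constraints. In every basis other than the original one, some $s_j$ is basic. The cuts from that basis do not use $s_j\ge0$, so they hold on $Q_j$ and hence at $\bar s$. The cuts from the original basis hold at $s^0$ and have right-hand side $1$, so they also hold at $\bar s$. However, $c^T\bar s=-1-\epsilon$. ∎

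## 5 Conclusion

For the mixed-integer points of a rational polyhedron, maximal $S$-free polyhedra account for every nonlinear minimal inequality, provided that $f$ is also allowed to lie on all facets or beyond all facets. For rational data, this extends to $X^+$ the complete description that lattice-free cuts give for $X$. The threshold $\mu(f)\le1+1/q$ tells exactly when sets with $f$ in the interior are enough for all rational columns.

We have not characterized which minimal pairs define facets for a given matrix, and we have not tested the new inequalities computationally. It would also be useful to have an analogue of Theorem 3.2 for basic variables with upper bounds.
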